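# A Short Proof of the Pseudo-Polynomial Bound for Revised RAP Auction

Claude

*Autonomous unpublished manuscript*

***Abstract*— Revised RAP Auction is an algorithm of Bangla and Castañón for dividing $N$ resources among $M$ tasks with non-increasing convex costs. Their main result bounds its number of iterations by $O(N^3M^2K)$, where $K\ge1$ is the largest initial price times the largest gain, divided by the tolerance. We give a short proof for runs that start from zero flow, with any bidding order, and sharpen the bound to $O(N^2M(N+M)K)$. The proof partitions the bids into chains and shows that each chain is short. It needs neither strict convexity nor differentiability. An example shows that the bound fails if the start is only required to satisfy $\epsilon$-complementary slackness.**

## I. INTRODUCTION

Suppose that several divisible resources are to be shared among tasks, and that the cost of each task is a convex function of a weighted sum of what it receives. This is the nonlinear Resource Allocation Problem (RAP). It includes standard models of search planning and sensor management.

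Bangla and Castañón introduced RAP Auction for this problem in [1] and proved that it terminates. In [2] they added one step, in which a bidder refreshes the prices of its standing bids, and gave a pseudo-polynomial iteration bound for the revised algorithm [2, Proposition 3]. Bangla's dissertation [3] also treats auctions for RAP. We have not seen its full text, and our comparison is with [2].

The difficulty is that a very small surplus may travel around a cycle many times. Tseng and Bertsekas [4] and Kapoor and Sarwat [5] handle cycles in networks with gains by finding them and pushing flow around them. Revised RAP Auction does not look for cycles. Its analysis in [2] first counts bids on acyclic admissible graphs, then reduces cyclic graphs to acyclic ones while prices are constant, and finally counts two kinds of price-reducing iterations. That analysis is written for strictly convex costs.

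In this paper we replace these stages by one decomposition of the bids into chains. There is no admissible graph, and it does not matter whether a bid moves a price. We start the algorithm from zero flow, so that all flow comes from accepted bids. The initialization is not spelled out in [2], and we show that some condition on it is necessary.

We keep from [2, Lemma 5] the use of intervals in which no price falls far, along with the observation that bids made there are accepted in full and cannot yet be reversed. Our count of complete reversals is the usual count of saturating pushes [6], [7]. Tracing a label through the updates that produced it is familiar from Bellman–Ford methods. Choosing the most recent event on a cycle is familiar from acyclicity arguments, such as the ordering of sinks in [2, Lemma 3].

Section II states the problem and Section III the algorithm. Section IV proves the bound. Section V gives the example concerning initialization, and Section VI concludes.

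## II. PROBLEM FORMULATION

Let $(W,T,E)$ be a bipartite graph with $N$ sources $W$ and $M$ sinks $T$. Source $i$ has a supply $s_i\ge0$ and a nonempty set $T_i$ of adjacent sinks. Arc $(i,j)$ has a gain $c_{ij}>0$. Sink $j$ has a closed, convex, non-increasing cost $f_j:[0,\infty)\to\Re$. RAP is the problem

$$
\begin{aligned}
\min_{\mathbf x,\mathbf z\ge0}\quad & f(\mathbf z)=\sum_j f_j(z_j)\\
\text{subject to}\quad&\sum_j x_{ij}=s_i\quad(i\in W),\qquad \sum_i c_{ij}x_{ij}=z_j\quad(j\in T).
\end{aligned}\tag{1}
$$

The *demand-price curve* of sink $j$ is

$$\Gamma_j=\{(z,p): z\ge0,\ -f_j^+(z)\le p\le -f_j^-(z)\},$$

where $f_j^\pm$ are the one-sided derivatives and $f_j^-(0)=-\infty$. Prices on $\Gamma_j$ are nonnegative and do not rise as demand grows. Given sink prices $\mathbf p$, the *value* of source $i$ is

$$\mu_i=\max_{j\in T_i}c_{ij}p_j .$$

A triple $(\mathbf x,\mathbf z,\mathbf p)$ satisfies *$\epsilon$-complementary slackness* ($\epsilon$-CS) if $(z_j,p_j)\in\Gamma_j$ for all $j$, and $c_{ij}p_j\ge\mu_i-\epsilon$ whenever $x_{ij}>0$. The following standard fact explains this condition.

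*Proposition 1:* A feasible solution satisfying $\epsilon$-CS has cost within $\epsilon\sum_i s_i$ of the optimum.

*Proof:* For any feasible $(\mathbf x',\mathbf z')$, convexity gives

$$f(\mathbf z)-f(\mathbf z')\le\sum_{(i,j)\in E}c_{ij}p_j(x'_{ij}-x_{ij})\le\sum_i s_i\mu_i-\sum_i s_i(\mu_i-\epsilon).\qquad ■$$

## III. REVISED RAP AUCTION

An argument $(t)$ denotes the state at the start of iteration $t$. Initially $\mathbf x(1)=\mathbf 0$ and $\mathbf z(1)=\mathbf 0$, and the prices are any finite numbers with $(0,p_j(1))\in\Gamma_j$. Fix $\epsilon>0$ and put

$$p_{\max}=\max_j p_j(1),\quad c_{\max}=\max_{(i,j)\in E}c_{ij},\quad \epsilon_{\min}=\frac{\epsilon}{c_{\max}},\quad K=\frac{p_{\max}c_{\max}}{\epsilon}.$$

Let $p_{\min}$ be the infimum of the prices on all the curves $\Gamma_j$. The *surplus* of source $i$ is $g_i=s_i-\sum_jx_{ij}$. The algorithm stops when all surpluses vanish. Each iteration consists of one bid, and we identify the two.

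**Bidding Phase.** Any source $i$ with $g_i>0$ offers its surplus to any sink $j$ with $c_{ij}p_j=\mu_i$. For $h=j$, and for every other sink $h$ with $x_{ih}>0$, it sets the *bid price*

$$b_{ih}=\frac{1}{c_{ih}}\Big(\max_{l\in T_i\setminus\{h\}}c_{il}p_l-\epsilon\Big).\tag{2}$$

If $T_i=\{j\}$, it sets $b_{ij}=p_{\min}$ instead. Formula (2) combines the bid rule and the refresh step, which are equations (2) and (3) of [2].

**Allocation Phase.** Sink $j$ considers the new bid and the bids of its other arcs with flow, in decreasing order of bid price, breaking ties arbitrarily. It *absorbs* flow from $i$, moving along $\Gamma_j$, until its price reaches the highest bid price $b_{kj}$. If $k=i$, it stops. Otherwise it *reverses* the flow of $k$: at constant price and demand, it returns flow to $k$ and takes flow from $i$ in its place. The reversal is *complete* if $x_{kj}$ reaches zero, and *partial* otherwise. After a complete reversal the sink continues with the next bid. It stops at any point if the surplus of $i$ runs out.

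The price can equal $p_{\min}$ only on a final horizontal ray of $\Gamma_j$. There the sink absorbs whatever it is offered. Thus a source with one arc bids at most once and is never reversed.

We use only the following properties of an iteration $t$ in which $i$ bids for $j$.

- **A1.** Only $p_j$ and the flows into $j$ change. The price does not rise, and no flow other than $x_{ij}$ grows. Afterwards $p_j\ge b_{kj}$ whenever $x_{kj}>0$.
- **A2.** If flow of $k$ is reversed, or if $k=i$ is left with surplus, then $k$ has at least two arcs and $p_j(t+1)\le b_{kj}$.
- **A3.** At most one reversal is partial.

In particular, prices and values never increase.

*Lemma 1:*

(a) If $x_{kj}(t)>0$, then $c_{kj}p_j(t)\ge\mu_k(t)-\epsilon$.

(b) Suppose that in iteration $t$ sink $j$ reverses flow of $k$, or leaves the bidder $k$ with surplus. Then every bid $u\le t$ of $k$ satisfies

$$c_{kj}p_j(t+1)\le\mu_k(u)-\epsilon.\tag{3}$$

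If $u$ was a bid for $j$, then also

$$p_j(t+1)\le p_j(u)-\epsilon_{\min}.\tag{4}$$

*Proof:* (a) This is trivial if $k$ has one arc. Otherwise, reapplying (2) never raises a bid price, so A1 gives $p_j(t)\ge b_{kj}$. Since prices do not increase, $c_{kj}b_{kj}\ge c_{kl}p_l(t)-\epsilon$ for every $l\in T_k\setminus\{j\}$.

(b) Let $u'\in[u,t]$ be the latest bid of $k$. Either it was for $j$, or $(k,j)$ already carried flow at that time. In both cases $b_{kj}$ was set in iteration $u'$. By A2 and (2),

$$c_{kj}p_j(t+1)\le c_{kj}b_{kj}\le\mu_k(u')-\epsilon\le\mu_k(u)-\epsilon .$$

If $u$ was for $j$, substituting $\mu_k(u)=c_{kj}p_j(u)$ gives (4). ■

## IV. COMPLEXITY OF REVISED RAP AUCTION

Call an interval $I=\{t_0,\dots,t_1\}$ of iterations *quiet* if

$$p_j(t_0)-p_j(t_1+1)<\epsilon_{\min}\qquad\text{for all }j\in T.$$

Every value $\mu_k$ then falls by less than $\epsilon$ during $I$. By (4), every bid in $I$ leaves its bidder with no surplus.

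Let $u\in I$ be a bid of source $k$. Look for the first later iteration $t\in I$ that reverses flow of $k$. If $t$ exists, this reversal is partial, and the reversing sink receives another bid in $I$ after $t$, then call the first such bid the *successor* of $u$. A *chain* is a maximal sequence of bids in $I$, each the successor of the one before.

*Lemma 2:* A quiet interval with $C$ complete reversals is partitioned into at most $N+M+C$ chains.

*Proof:* A successor determines $t$, which is the preceding bid for the same sink. By A3, $t$ determines $k$. Finally, $(t,k)$ determines $u$ as the last bid of $k$ before $t$, because $k$ has no surplus between them. So distinct bids have distinct successors, and the chains partition $I$.

A chain ends at a bid $u$ for one of three reasons.

1. There is no $t$. Then $u$ is the last bid of its source in $I$, which accounts for at most $N$ chains.
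2. The reversal is complete. Since $(t,k)$ determines $u$, this accounts for at most $C$ chains.
3. The reversal is partial and $t$ is the last bid for its sink in $I$. By A3, this accounts for at most $M$ chains. ■

The next lemma is the main step. Whenever a chain returns to a source, some source it visited in between can never appear again.

*Lemma 3:* A chain has at most $1+N(N+1)/2$ bids.

*Proof:* Let the chain be $u_1<\dots<u_{L+1}$. Let $k_r$ be the bidder in $u_r$, and put $v_r=\mu_{k_r}(u_r)$. For $r\le L$, let $j_r$ be the sink that receives bid $u_{r+1}$, and put $q_r=p_{j_r}(u_{r+1})$. This sink reversed flow of $k_r$ between $u_r$ and $u_{r+1}$. Hence (3) and the bidding rule give

$$c_{k_rj_r}q_r\le v_r-\epsilon,\qquad c_{k_{r+1}j_r}q_r=v_{r+1}.\tag{5}$$

Thus $v_r\ge\epsilon$ for $r\le L$. For $r<L$ it follows that $q_r>0$ and $v_r>\epsilon$, so all denominators below are positive.

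Let $\tau_r$ be the last bid of $k_r$ for $j_r$ before that reversal. It exists because the initial flow is zero. By (4) and quietness, $\tau_r<t_0$. The arc $(k_r,j_r)$ receives no further flow before the reversal, so it carries flow at every time in $(\tau_r,t_0]$.

For $r\le L$ and $\tau\le t_0$, define

$$R_r(\tau)=\mu_{k_r}(\tau)/v_r\ \ge 1 .$$

For $r<L$, (5) gives

$$R_{r+1}(\tau)\ \ge\ \frac{p_{j_r}(\tau)}{q_r}\ \ge\ \frac{c_{k_rj_r}\,p_{j_r}(\tau)}{v_r-\epsilon}.$$

The last numerator equals $\mu_{k_r}(\tau)$ at $\tau=\tau_r$. By Lemma 1(a), it is at least $\mu_{k_r}(\tau)-\epsilon$ for $\tau_r<\tau\le t_0$. Since $(\mu-\epsilon)/(v-\epsilon)\ge\mu/v$ when $\mu\ge v>\epsilon$, we obtain

$$R_{r+1}(\tau)\ge R_r(\tau)\qquad(\tau_r\le\tau\le t_0),\tag{6}$$

$$R_{r+1}(\tau_r)\ge\frac{v_r}{v_r-\epsilon}\,R_r(\tau_r).\tag{7}$$

Suppose that $k_\alpha=k_\beta$ with $\alpha<\beta\le L$. Choose $m\in[\alpha,\beta)$ with $\tau_m$ largest. At time $\tau_m$, (6) holds for every step from $\alpha$ to $\beta$, and (7) holds for step $m$. Therefore

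$$\frac{v_\alpha}{v_\beta}=\frac{R_\beta(\tau_m)}{R_\alpha(\tau_m)}\ge\frac{v_m}{v_m-\epsilon}.$$

Now apply (6) at time $t_0$. For $\beta\le r\le L$,

$$R_r(t_0)\ \ge\ R_\beta(t_0)\ \ge\ \frac{v_\alpha}{v_\beta}\ \ge\ \frac{v_m}{v_m-\epsilon}.$$

If $k_r=k_m$ for such an $r$, this yields

$$\mu_{k_m}(u_r)\le\mu_{k_m}(t_0)\Big(1-\frac{\epsilon}{v_m}\Big)\le\mu_{k_m}(t_0)-\epsilon,$$

contrary to quietness. So $k_m$ does not occur among $k_\beta,\dots,k_L$.

Consider a tail of $k_1,\dots,k_L$ with at most $n$ distinct sources and more than $n$ terms. Its first $n+1$ terms contain a repetition. Deleting its first $n$ terms therefore leaves at most $n-1$ distinct sources. Hence $L\le N+(N-1)+\dots+1$. ■

*Proposition 2:* Started from zero flow, with any bidding order and any tie-breaking, Revised RAP Auction stops at a feasible solution satisfying $\epsilon$-CS after at most

$$MK+\Big(1+\frac{N(N+1)}2\Big)\Big((N+M)(MK+1)+|E|K\Big)\tag{8}$$

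iterations. For $K\ge1$ this is $O(N^2M(N+M)K)$, and in particular it is

$$O(N^3M^2p_{\max}c_{\max}/\epsilon).$$

For $K<1$ there are at most $N$ iterations.

*Proof:* Take any finite initial part of the run. Each integer $\lfloor p_j/\epsilon_{\min}\rfloor$ is non-increasing and lies in $[0,K]$. So at most $MK$ iterations change one of these integers, and the other iterations form at most $MK+1$ quiet intervals.

Each complete reversal on an arc $(k,j)$ follows a bid of $k$ for $j$ made after all earlier complete reversals on that arc. By (4), the arc has at most $K$ complete reversals in total.

Summing Lemma 2 over the quiet intervals gives at most $(N+M)(MK+1)+|E|K$ chains. Lemma 3 now gives (8), so the run is finite. The order estimates follow from $|E|\le NM$ and $N+M\le2NM$. If $K<1$, then (4) excludes both reversals and leftover surplus, so each source bids at most once.

The allocation phase maintains $z_j=\sum_ic_{ij}x_{ij}$ and $(z_j,p_j)\in\Gamma_j$. At termination all surpluses vanish, so the solution is feasible, and Lemma 1(a) completes $\epsilon$-CS. ■

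The proof of (8) also covers an initial flow that respects the supplies, has $(z_j,p_j)\in\Gamma_j$ for its demands, and uses only arcs with $c_{ij}p_j(1)=\mu_i(1)$, priced as in the bidding phase. Regard this flow as placed by bids at time $0$, with $\mathbf p(0)=\mathbf p(1)$.

## V. AN EXAMPLE

This section is not needed for Proposition 2. It shows that $\epsilon$-CS alone is too weak a condition on the initial state.

Take $N=M=2$, $c_{11}=c_{22}=8$, $c_{12}=c_{21}=1$ and $\epsilon=7$. Give both sinks a strictly convex cost with $-f_j'(z)=2-z$ for $z\le3/2$ and $-f_j'(z)=\tfrac12e^{3-2z}$ for $z\geq 3/2$. For $\{i,k\}=\{1,2\}$, say that the state has the form $S(i,g)$ if both arcs of gain 1 carry flow, any bid prices on the other arcs are negative, and

$$g_i=g,\quad g_k=0,\quad p_i=1-2g,\quad p_k=b_{ik}=1-4g,\quad b_{ki}=1-8g .$$

Suppose that $0<g\le1/16$ and $x_{ki}>2g$. Source $i$ must bid for sink $i$. It sets $b_{ii}<0$ and $b_{ik}=1-16g$, and its offer amounts to $8g$ units of demand. The sink absorbs $6g$, which brings its price to $1-8g$, and returns $2g$ to source $k$. The new state has the form $S(k,2g)$.

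For any $n\ge1$, let $\delta=2^{-n-3}$ and start in $S(1,\delta)$ with

$$x_{11}=x_{22}=0,\quad x_{12}=1+4\delta,\quad x_{21}=1+2\delta,\quad s_1=1+5\delta,\quad s_2=1+2\delta .$$

This state satisfies $\epsilon$-CS. The step above occurs for $g=\delta,2\delta,\dots,1/16$, since the total flow returned is below $1/4$. The run therefore has at least $n$ iterations, although $N=M=2$ and $1\le K<8/7$.

These $n$ iterations form a quiet interval, and each of them both lowers a price and reverses flow. Inequality (9) of [2] allows only two such iterations per standing bid. The example exceeds this because a partly reversed bid can be refreshed to a slightly lower price and then reached again. That inequality is derived without reference to the initial state, so its derivation is incomplete. In our proof the initial state enters Lemma 3 through (7): each arc with flow was once exactly a best arc for its source.

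## VI. CONCLUSIONS

For runs from zero flow, the iteration bound of Bangla and Castañón follows from two facts about a quiet interval: it contains few chains, and each chain has $O(N^2)$ bids. The argument covers non-smooth and non-strictly convex costs directly, and it improves the bound by a factor of order $\min(N,M)$. For an arbitrary $\epsilon$-CS start, no bound in terms of $N$, $M$ and $K$ alone is possible.
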